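\documentclass[11pt, a4paper]{article}
\usepackage[top=0.8in, bottom=0.8in, left=1.0in, right=1.0in]{geometry}
\usepackage{natbib}
\usepackage{amsmath, amsthm, amssymb, bm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\MSE}{{\rm MSE}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ph}{\hat{\bm{p}}}

\title{\bf A short proof of the mean squared error expansion\\ for Bayesian estimators of indexes in contingency tables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An index of a contingency table can be estimated by evaluating it at the posterior mean of the cell probabilities under a Dirichlet prior with parameter $\alpha$.
Momozaki, Cho, Nakagawa and Tomizawa found that, to order $n^{-2}$, the mean squared error (MSE) of this estimator depends on $\alpha$ through an explicit quadratic.
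We give a short proof of their theorem by differentiating in $\alpha$.
The derivative of the MSE is a multiple of the bias of another plug-in estimator, and only the leading term of that bias is needed.
The whole calculation is one Taylor expansion of order two, averaged with the multinomial mean and covariance.
It requires two derivatives of the index in place of four.
We also show that the original statement needs a condition on the contribution of rare tables, and we give a necessary and sufficient one.
This condition holds automatically for every bounded index and for the log odds ratio.
\end{abstract}

\section{Introduction}
\label{sec:intro}
In a two-way contingency table, the departure of the cell probabilities from a model is often summarized by a single index.
For the independence model, examples are the log odds ratio, the coefficient of \cite{cramer1946}, and its generalization by \cite{tomizawa2004}.
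For the symmetry model in square tables, \cite{tomizawa1998} introduced a family of indexes of power-divergence type.

Sample proportions give poor estimates of such indexes in sparse tables, and a familiar remedy is to add a constant $\alpha$ to each count.
This amounts to using the posterior mean under a symmetric Dirichlet prior.
\cite{fienberg1972, fienberg1973} studied the choice of the constant when the cell probabilities themselves are estimated.
\cite{han2015} studied the worst-case risk of the resulting estimator of the entropy.
\cite{momozaki2021} treated a general smooth index.
Their main result (their Theorem 1) is that the part of the mean squared error (MSE) that depends on $\alpha$ is $n^{-2}(A_1\alpha^2-2A_2\alpha)+o(n^{-2})$, with explicit $A_1$ and $A_2$.

Their proof, the only one known to us, combines four stochastic expansions.
The index is expanded to third order about the true probabilities and again about the sample proportions, and its gradient and the posterior mean are expanded as well.
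The resulting sum of six random terms is squared and averaged, and the products containing $\alpha$ are collected.
The remainder is bounded only in probability, so a further argument is needed to control its expectation.

We replace this calculation by an exact identity.
As $\alpha$ varies, the posterior mean moves along a line, and the chain rule expresses the derivative of the MSE as a multiple of a bias.
The multiplier is of order $n^{-1}$, so the bias is needed only to order $n^{-1}$.
The terms free of $\alpha$, which contain all the third derivatives and all the third and fourth moments in the original proof, never arise.
Our proof includes the remainder estimates, and it uses only the two derivatives that appear in $A_1$ and $A_2$.

One point in the statement requires care.
\cite{momozaki2021} assume smoothness only at the true probabilities, and read literally their theorem fails for functions that grow very fast elsewhere (Remark \ref{rem:tail}).
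We therefore prove a formula that needs no global assumption and displays the contribution of rare tables as a separate term.
It reduces to their expansion in exactly the cases where that expansion is true.
These include all bounded indexes, and in particular both families in their experiments.

The tools are classical.
Differentiating an MSE with respect to a shrinkage constant is the device of \cite{hoerl1970} in ridge regression, where the estimator is linear and its MSE is explicit.
Comparing an estimator with an $O(n^{-1})$ modification of it, so that the common part of the two risks cancels, is standard in the theory of second-order admissibility (\citealp{ghosh1981}).
Averaging a Taylor expansion after removing a rare event, under a polynomial growth condition, is the method of \citet[Section 27.7]{cramer1946}.
Our contribution is the reduction of the theorem to a first-order bias calculation through identity (\ref{eq:slope}) below.

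Section \ref{sec:MSE} proves the expansion and deduces the optimal Dirichlet parameter.
Section \ref{sec:examples} applies it to standard indexes and compares it with the original statement.
Section \ref{sec:concluding} concludes.

\section{Expansion of the MSE and the Optimal Dirichlet Parameter}
\label{sec:MSE}
Let the counts $n_{ij}$ of an $r\times c$ table be multinomial with total $n$ and probability vector $\bm{p}=(p_{ij})\in\mathbb{R}^k$, where $k=rc$.
The vector of sample proportions $\ph=(n_{ij}/n)$ has mean $\bm{p}$ and covariance matrix $\Sigma/n$, where $\Sigma=\diag(\bm{p})-\bm{p}\bm{p}^\top$.
Writing $\bm{1}$ for the vector of ones, put
\begin{equation*}
\ph^{(\alpha)}=\frac{n\ph+\alpha\bm{1}}{n+k\alpha}\qquad(\alpha\ge0).
\end{equation*}
For $\alpha>0$ this is the posterior mean under the Dirichlet$(\alpha,\ldots,\alpha)$ prior.

An index is a real function $f$, and we estimate $f(\bm{p})$ by $f(\ph^{(\alpha)})$.
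As usual, $f$ is called twice differentiable at $\bm{p}$ if it is differentiable in a neighborhood of $\bm{p}$ in $\mathbb{R}^k$ and $\nabla f$ is differentiable at $\bm{p}$.
We abbreviate
\begin{equation*}
\bm{b}=k\bm{p}-\bm{1},\qquad \bm{g}=\nabla f(\bm{p}),\qquad H=\nabla^2 f(\bm{p}).
\end{equation*}

Let $G_n$ be the event that $|\hat p_{ij}-p_{ij}|\le n^{-1/4}$ in every cell.
The inequality of \cite{hoeffding1963} for a binomial proportion, $\Pr(|\hat p_{ij}-p_{ij}|\ge s)\le 2e^{-2ns^2}$ for $s>0$, gives
\begin{equation}
\label{eq:rare}
\Pr(G_n^c)\le 2k\,e^{-2\sqrt n}.
\end{equation}
With $\E[X;G]$ denoting the expectation of $X$ times the indicator of $G$, the MSE of $f(\ph^{(\alpha)})$ is the sum of
\begin{equation*}
M_n(\alpha)=\E\bigl[\{f(\ph^{(\alpha)})-f(\bm{p})\}^2;G_n\bigr]
\quad\mbox{and}\quad
T_n(\alpha)=\E\bigl[\{f(\ph^{(\alpha)})-f(\bm{p})\}^2;G_n^c\bigr].
\end{equation*}

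\begin{thm}
\label{thm:mse}
Let $f$ be twice differentiable at $\bm{p}$, and fix $\alpha\ge0$. Then
\begin{equation}
\label{eq:general}
\MSE[f(\ph^{(\alpha)})]=\frac{1}{n^2}(A_1\alpha^2-2A_2\alpha)+M_n(0)+T_n(\alpha)+o(n^{-2}),
\end{equation}
where
\begin{equation*}
A_1=(\bm{b}^\top\bm{g})^2,\qquad
A_2=\frac12(\bm{b}^\top\bm{g})\tr(H\Sigma)+k\,\bm{g}^\top\Sigma\bm{g}+\bm{b}^\top H\Sigma\bm{g}.
\end{equation*}
If $f$ is bounded, or more generally if the maximum of $|f(\ph^{(\alpha)})|$ over all tables grows at most polynomially in $n$, then $T_n(\alpha)=o(n^{-2})$ and hence
\begin{equation}
\label{eq:main}
\MSE[f(\ph^{(\alpha)})]=\frac{1}{n^2}(A_1\alpha^2-2A_2\alpha)+(\mbox{terms independent of $\alpha$})+o(n^{-2}).
\end{equation}
\end{thm}
\noindent
The constants are those of \cite{momozaki2021}, rewritten using $\tr(\bm{v}\bm{w}^\top)=\bm{w}^\top\bm{v}$.

\begin{proof}[Proof of Theorem \ref{thm:mse}]
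Let $t$ range over $[0,\alpha]$; all limits in $n$ below are uniform in $t$.
The error $\bm{y}_t=\ph^{(t)}-\bm{p}=\{n(\ph-\bm{p})-t\bm{b}\}/(n+kt)$ tends to zero uniformly on $G_n$, and
\begin{equation}
\label{eq:moments}
n\E[\bm{y}_t]=-\frac{nt\bm{b}}{n+kt}\to-t\bm{b},\qquad
n\E[\bm{y}_t\bm{y}_t^\top]=\frac{n(n\Sigma+t^2\bm{b}\bm{b}^\top)}{(n+kt)^2}\to\Sigma.
\end{equation}

For large $n$, the finite sum $M_n(t)$ involves only points at which $f$ is differentiable.
Since $d\ph^{(t)}/dt=-(k\ph^{(t)}-\bm{1})/(n+kt)$, the chain rule gives the exact identity
\begin{equation}
\label{eq:slope}
M_n'(t)=-\frac{2}{n+kt}\,\E[\psi(\ph^{(t)});G_n],\qquad
\psi(\bm{q})=\{f(\bm{q})-f(\bm{p})\}\,(k\bm{q}-\bm{1})^\top\nabla f(\bm{q}).
\end{equation}
By Taylor's theorem, as $\bm{y}\to\bm{0}$,
\begin{align*}
\psi(\bm{p}+\bm{y})
&=\bigl\{\bm{g}^\top\bm{y}+\tfrac12\bm{y}^\top H\bm{y}+o(\|\bm{y}\|^2)\bigr\}\,
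(\bm{b}+k\bm{y})^\top\bigl\{\bm{g}+H\bm{y}+o(\|\bm{y}\|)\bigr\}\\
&=\underbrace{(\bm{b}^\top\bm{g})\,\bm{g}^\top\bm{y}
+\tfrac12(\bm{b}^\top\bm{g})\,\bm{y}^\top H\bm{y}
+k\,\bm{g}^\top\bm{y}\bm{y}^\top\bm{g}
+\bm{b}^\top H\bm{y}\bm{y}^\top\bm{g}}_{Q(\bm{y})}+\,o(\|\bm{y}\|^2).
\end{align*}
Applying (\ref{eq:moments}) term by term gives $n\E[Q(\bm{y}_t)]\to-A_1t+A_2$.
Moreover, $Q(\bm{y}_t)$ is bounded because $\bm{y}_t$ is a difference of probability vectors, so (\ref{eq:rare}) and (\ref{eq:moments}) give
\begin{equation*}
\bigl|\E[\psi(\ph^{(t)});G_n]-\E[Q(\bm{y}_t)]\bigr|
\le o(1)\,\E\|\bm{y}_t\|^2+O(1)\Pr(G_n^c)=o(n^{-1}).
\end{equation*}

Thus (\ref{eq:slope}) yields $n^2M_n'(t)\to2A_1t-2A_2$.
The mean value theorem on $[0,\alpha]$, applied to $n^2M_n(t)-A_1t^2+2A_2t$, now gives
\begin{equation*}
n^2\{M_n(\alpha)-M_n(0)\}\to A_1\alpha^2-2A_2\alpha,
\end{equation*}
which is (\ref{eq:general}).
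Under the growth condition, $T_n(\alpha)$ is at most a polynomial in $n$ times $\Pr(G_n^c)$, and this is $o(n^{-2})$ by (\ref{eq:rare}).
\end{proof}

\begin{thm}
\label{thm:param}
Let $f$ be twice differentiable at $\bm{p}$, with $A_1>0$ and $T_n(\alpha)=o(n^{-2})$ for each $\alpha>0$.
Then $\lim_{n\to\infty}n^2\{\MSE[f(\ph^{(\alpha)})]-M_n(0)\}$ is a quadratic polynomial in $\alpha$, whose unique minimizer on the real line is
\begin{equation*}
\alpha^*=\frac{A_2}{A_1}.
\end{equation*}
\end{thm}
\noindent
Indeed, by (\ref{eq:general}) the limit equals $A_1(\alpha-A_2/A_1)^2-A_2^2/A_1$.
This is Theorem 2 of \cite{momozaki2021}, with $M_n(0)$ subtracted to make the limit finite.
The minimizer is a proper Dirichlet parameter when $A_2>0$; otherwise the limit is increasing on $\alpha>0$.

\section{Examples}
\label{sec:examples}
In the two examples we take $\alpha>0$ and assume that all $p_{ij}$ are positive.
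Nothing in this section is needed for the proofs above.

\subsection{Example for Indexes in Two-Way Contingency Tables}
The generalized Cram\'er's coefficient $V^{(\lambda)}$ of \cite{tomizawa2004} is smooth at positive probability vectors and takes values in $[0,1]$.
Hence (\ref{eq:main}) holds for every $\lambda\ge0$.

An unbounded example is the log odds ratio of a $2\times2$ table, $f(\bm{p})=\sum_{i,j}s_{ij}\log p_{ij}$ with $s_{ij}=(-1)^{i+j}$.
Every table satisfies $|f(\ph^{(\alpha)})|\le2\log(1+n/\alpha)$, so (\ref{eq:main}) holds, even though $f(\ph)$ is undefined when a cell is empty.
With $d=\sum_{i,j}s_{ij}/p_{ij}$ we have $\bm{b}^\top\bm{g}=\tr(H\Sigma)=-d$ and $\Sigma\bm{g}=(s_{ij})$.
It follows that
\begin{equation*}
A_1=d^2,\qquad
A_2=\frac{d^2}{2}+\sum_{i,j}\frac{4}{p_{ij}}-\sum_{i,j}\frac{4p_{ij}-1}{p_{ij}^2}
=\frac{d^2}{2}+\sum_{i,j}\frac{1}{p_{ij}^2}.
\end{equation*}

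\subsection{Example for an Index in Square Contingency Tables}
The symmetry index $\Phi^{(\lambda)}$ of \cite{tomizawa1998} is also smooth at positive probability vectors with values in $[0,1]$, so (\ref{eq:main}) holds for every $\lambda>-1$.
For $\lambda=1$ it is
\begin{equation*}
\Phi^{(1)}=\frac1\delta\sum_{i<j}\frac{(p_{ij}-p_{ji})^2}{p_{ij}+p_{ji}},\qquad \delta=\sum_{i\ne j}p_{ij}.
\end{equation*}
This function is homogeneous of degree zero, so $\bm{p}^\top\bm{g}=0$ and
\begin{equation*}
\bm{b}^\top\bm{g}=-\bm{1}^\top\bm{g}
=\frac1\delta\Biggl\{r(r-1)\Phi^{(1)}+2\sum_{i<j}\left(\frac{p_{ij}-p_{ji}}{p_{ij}+p_{ji}}\right)^2\Biggr\}.
\end{equation*}
Thus the condition $A_1>0$ of Theorem \ref{thm:param} holds exactly when the symmetry model fails.

\begin{rem}
\label{rem:tail}
By (\ref{eq:general}), expansion (\ref{eq:main}) holds on a set of Dirichlet parameters if and only if $T_n(\alpha)-T_n(\alpha')=o(n^{-2})$ for all $\alpha,\alpha'$ in that set.
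Hence (\ref{eq:general}) covers every case in which the original assertion is true.

Smoothness at $\bm{p}$ alone does not imply this condition.
Let $0<p_{11}<1$, and put $f(\bm{q})=\exp(q_{11}^{-2})$ for $q_{11}>0$ and $f(\bm{q})=0$ otherwise.
This function is infinitely differentiable at $\bm{p}$.
The event $n_{11}=0$ and the bound $\hat p_{11}^{(2)}\ge2/(n+2k)$ give, respectively,
\begin{align*}
\MSE[f(\ph^{(1)})]&\ge(1-p_{11})^n\bigl\{e^{(n+k)^2}-f(\bm{p})\bigr\}^2=e^{2n^2+O(n)},\\
\MSE[f(\ph^{(2)})]&\le e^{(n+2k)^2/2}+f(\bm{p})^2=e^{n^2/2+O(n)}.
\end{align*}
The difference tends to infinity, whereas (\ref{eq:main}) would make it $O(n^{-2})$.
\end{rem}

\begin{rem}
The original theorem leaves the terms independent of $\alpha$ unspecified, but its proof gives an expression $A_3$ for them, which is easy to recover.
Suppose that $f$ is three times differentiable at $\bm{p}$, and let $P_j$ be the term of degree $j$ in the Taylor expansion of $f(\bm{p}+\bm{x})$.
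Then
\begin{equation*}
\{f(\bm{p}+\bm{x})-f(\bm{p})\}^2=P_1^2+2P_1P_2+P_2^2+2P_1P_3+o(\|\bm{x}\|^4).
\end{equation*}
Take $\bm{x}=\ph-\bm{p}$.
The fourth central moment of a binomial count is $O(n^2)$, so $\E\|\bm{x}\|^4=O(n^{-2})$.
Together with (\ref{eq:rare}), this gives
\begin{equation*}
M_n(0)=\E[P_1^2+2P_1P_2+P_2^2+2P_1P_3]+o(n^{-2}),
\end{equation*}
and the expectation on the right is $A_3$.
Consequently, (\ref{eq:main}) holds with $A_3$ as its $\alpha$-free term if and only if $T_n(\alpha)=o(n^{-2})$.
\end{rem}

\section{Concluding Remarks}
\label{sec:concluding}
We obtained the expansion of \cite{momozaki2021} from the slope of the MSE in the Dirichlet parameter.
Apart from rare tables, this slope is $-2/(n+k\alpha)$ times the bias of $\psi(\ph^{(\alpha)})$ as an estimator of $\psi(\bm{p})=0$.
Two derivatives of the index and two moments of the counts determine its leading term.

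The argument also explains the constants.
Shrinkage toward the uniform table contributes $-A_1\alpha/n$ to this bias, and the curvature of $\psi$ contributes $A_2/n$.
The optimal parameter $A_2/A_1$ is the value at which the two contributions cancel.

Like the original theorem, Theorem \ref{thm:mse} concerns a fixed $\alpha$ and a fixed number of cells.
It makes no assertion about the MSE when $\alpha^*$ is estimated from the same table.

\begin{thebibliography}{}

\bibitem[Cram{\'e}r, 1946]{cramer1946}
Cram{\'e}r, H. (1946).
\newblock {\em Mathematical Methods of Statistics}.
\newblock Princeton University Press, Princeton.

\bibitem[Fienberg and Holland, 1972]{fienberg1972}
Fienberg, S.~E. and Holland, P.~W. (1972).
\newblock On the Choice of Flattening Constants for Estimating Multinomial Probabilities.
\newblock {\em Journal of Multivariate Analysis}, 2:127--134.

\bibitem[Fienberg and Holland, 1973]{fienberg1973}
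Fienberg, S.~E. and Holland, P.~W. (1973).
\newblock Simultaneous Estimation of Multinomial Cell Probabilities.
\newblock {\em Journal of the American Statistical Association}, 68:683--691.

\bibitem[Ghosh and Sinha, 1981]{ghosh1981}
Ghosh, J.~K. and Sinha, B.~K. (1981).
\newblock A Necessary and Sufficient Condition for Second Order Admissibility with Applications to Berkson's Bioassay Problem.
\newblock {\em The Annals of Statistics}, 9:1334--1338.

\bibitem[Han et~al., 2015]{han2015}
Han, Y., Jiao, J., and Weissman, T. (2015).
\newblock Does Dirichlet Prior Smoothing Solve the Shannon Entropy Estimation Problem?
\newblock arXiv:1502.00327.

\bibitem[Hoeffding, 1963]{hoeffding1963}
Hoeffding, W. (1963).
\newblock Probability Inequalities for Sums of Bounded Random Variables.
\newblock {\em Journal of the American Statistical Association}, 58:13--30.

\bibitem[Hoerl and Kennard, 1970]{hoerl1970}
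Hoerl, A.~E. and Kennard, R.~W. (1970).
\newblock Ridge Regression: Biased Estimation for Nonorthogonal Problems.
\newblock {\em Technometrics}, 12:55--67.

\bibitem[Momozaki et~al., 2021]{momozaki2021}
Momozaki, T., Cho, K., Nakagawa, T., and Tomizawa, S. (2021).
\newblock Improving the Accuracy of Estimating Indexes in Contingency Tables Using Bayesian Estimators.
\newblock arXiv:2109.09339.

\bibitem[Tomizawa et~al., 2004]{tomizawa2004}
Tomizawa, S., Miyamoto, N., and Houya, H. (2004).
\newblock Generalization of Cramer's Coefficient of Association for Contingency Tables.
\newblock {\em South African Statistical Journal}, 38:1--24.

\bibitem[Tomizawa et~al., 1998]{tomizawa1998}
Tomizawa, S., Seo, T., and Yamamoto, H. (1998).
\newblock Power-Divergence-Type Measure of Departure from Symmetry for Square Contingency Tables that Have Nominal Categories.
\newblock {\em Journal of Applied Statistics}, 25:387--398.

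\end{thebibliography}
\end{document}
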